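# Beyond Differential-Privacy Capacity: Composing Independent Mechanisms With Bounded Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy capacity is the least privacy loss per query that a repeatedly applied mechanism can attain when a moment of its error is bounded. We determine what replaces it when the error itself is bounded. Consider $k$ independently randomized, possibly distinct mechanisms in a fixed dimension, with error at most a fixed multiple $r>1$ of the sensitivity. For fixed $\delta$, the optimal $\varepsilon$ is asymptotic to an explicit geometric constant times $k\log\cdots\log k$, with $\lceil r\rceil-1$ logarithms. More generally, we find the optimal $\varepsilon$ within a factor $1+o(1)$ for every $\delta=e^{-o(k)}$ bounded away from one. We also show that a fixed loss per query at fixed $\delta$ requires error $\log^*k+O(1)$ times the sensitivity, and that a continuous monotone loss function has finite privacy capacity exactly when it grows no faster than a tower of exponentials.**

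## I. Introduction and Problem Formulation

A dataset protected by differential privacy (DP) [1] is typically queried many times, and the privacy parameter $\varepsilon$ grows with the number $k$ of queries. Alghamdi, Asoodeh, Calmon, Kosut and Sankar [2] found the slowest possible growth when the $\alpha$-th moment of each error is bounded. It is linear in $k$, and its slope, the *privacy capacity*, is a minimax KL-divergence.

We ask how far the accuracy requirement can be strengthened before this linear law fails, and what holds afterwards. Suppose every answer must be within $r$ sensitivities of the truth, for a fixed $r>1$. We prove that, for fixed $\delta$, the best independently randomized mechanisms achieve

$$\varepsilon\sim\kappa\,k\,\underbrace{\log\log\cdots\log}_{\lceil r\rceil-1}k, \tag{1}$$

where $\kappa\in[1/2,1]$ is the measure of an explicit spherical cap. Each additional unit of error therefore buys one more logarithm, and no fixed error bound gives a finite rate.

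### A. Composition of Independent Mechanisms

Queries take values in $\mathbb R^m$, and we rescale so that their Euclidean sensitivity is $1$. A *scheme* is a list of Markov kernels $P^1,\dots,P^k$ on $\mathbb R^m$, applied with independent randomness. It is *$(\varepsilon,\delta)$-DP* if

$$\Big(\bigotimes_{\ell}P^\ell_{x_\ell}\Big)(A)\le e^\varepsilon\Big(\bigotimes_{\ell}P^\ell_{x'_\ell}\Big)(A)+\delta \tag{2}$$

for all Borel sets $A$ whenever $\max_\ell\|x_\ell-x'_\ell\|\le1$. When all kernels equal $P$, the least such $\varepsilon\ge0$ is the dual universal composition curve $\varepsilon_P^{\otimes k}(\delta)$ of [2].

### B. Privacy Capacity

Given a loss $c:[0,\infty)\to[0,\infty)$ and $C>0$, call $P$ *feasible* if $\mathbb E_{Y\sim P_x}[c(\|Y-x\|)]\le C$ for all $x$. The privacy capacity $\varepsilon^\star(c,C)$ is the infimum of the rates $R$ such that $\varepsilon_P^{\otimes k}(\delta_k)\le Rk$ for all $k$, for some feasible $P$ and some $\delta_k\to0$. Put

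$$\mathrm{KL}(P)=\sup_{\|x-x'\|\le1}D(P_x\|P_{x'}),\qquad \mathrm{KL}^\star(c,C)=\inf_{P\text{ feasible}}\mathrm{KL}(P).$$

For $c(x)=x^\alpha$ we write $\alpha$ in place of $c$. The main theorem of [2] is $\varepsilon^\star(\alpha,C)=\mathrm{KL}^\star(\alpha,C)$.

### C. Motivation: The Peak-Error Endpoint

As $\alpha\to\infty$ with $C=r^\alpha$, the moment constraint becomes a guarantee that every released answer is accurate.

**Definition 1.** A scheme has *peak error $r$* if $\|Y-x\|\le r$ almost surely under $P^\ell_x$, for all $\ell$ and $x$. Let $\varepsilon_k^\star(r,\delta)$ be the infimum of the $\varepsilon\ge0$ for which some such scheme is $(\varepsilon,\delta)$-DP.

The kernels may be distinct and non-additive, and may depend on $k$ and $\delta$. The KL formula gives no growth rate here. Indeed, $\mathrm{KL}(P)<\infty$ forces all the $P_x$ to be mutually absolutely continuous, so every kernel with finite peak error has $\mathrm{KL}(P)=\infty$.

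**Problem 1.** *How does $\varepsilon_k^\star(r,\delta_k)$ grow with $k$, and how does the growth depend on the decay of $\delta_k$?*

### D. Related Literature

The minimax KL problem was studied for moment constraints in [2]–[4]. The conclusion of [2] asks about distinct mechanisms and about the decay of $\delta_k$. Our main theorem treats both questions at the peak-error endpoint.

For bounded noise, composing the truncated Laplace mechanism [5] gives $\varepsilon=O(k\log(k/\delta))$ at fixed $r>1$. This is the best earlier bound we know in our regime. The closest work is by Dagan and Kur [6]. For $\varepsilon\le1$ and $\delta$ not too small, they construct i.i.d. noise with peak error $O(\sqrt{k\log(1/\delta)}/\varepsilon)$, matching the lower bound of [7]. They also show that bounded unimodal i.i.d. noise cannot achieve this for very small $\delta$. Dependent noise is used in [8]. In [6]–[8] the error grows polynomially with $k$, and the hierarchy (1) does not arise.

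Our growth rates have a parallel in communication complexity. Deciding whether any of $k$ pairs of strings are equal in $j$ rounds costs $\Theta(k\log^{(j)}k)$ bits [9], and $\Omega(Ek^{1/j})$ bits at error probability $2^{-E}$ [10]. Our use of events of probability close to $\delta$ resembles the argument of [10], but we use no reduction to these problems.

Three of our tools have precedents: averaging to obtain additive noise [3], [4], piecewise-constant densities [11], and Chernoff bounds for truncated privacy losses [6].

**Notation and Assumptions.** The dimension $m$ is fixed and logarithms are natural. We write $B_\rho$ for the closed centered ball of radius $\rho$, $e_1$ for the first basis vector, and $\log_+=\max(\log,0)$. Let

$$\lg_0x=x,\qquad \lg_{i+1}x=\log(1+\lg_ix).$$

On $[0,\infty)$, each $\lg_i$ is increasing, concave, $1$-Lipschitz and zero at zero. Also $\lg_i(bx)\le\lg_ix+\log b$ for $i\ge1$ and $b\ge1$. Finally, $T_0=1$, $T_{n+1}=e^{T_n}$, and $\log^*x=\min\{n\ge 0:x\le T_n\}$.

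## II. Main Result: The Optimal Privacy Loss at Bounded Error

### A. The Escape Constant

Write $r=j+t$, where $j=\lceil r\rceil-1$ and $t\in(0,1]$. We will see that good noise puts almost all of its mass in $B_t$. The leading constant is the least probability with which a unit shift moves such noise out of $B_t$.

**Definition 2.** Let $U_1$ be the first coordinate of a uniform unit vector in $\mathbb R^m$. Set

$$\kappa_m(t)=\mathbb P[U_1\le\tau(t)],\qquad 
\tau(t)=\begin{cases}1/(2t),&t\le1/\sqrt2,\\ \sqrt{1-t^2},&t\ge1/\sqrt2.\end{cases}$$

For example, $\kappa_1(t)$ is $1$ for $t\le1/2$ and $1/2$ for $t>1/2$.

### B. Statement of the Main Theorem

Let $\gamma_1=1$ and $\gamma_j=j(j-1)^{1/j-1}$ for $j\ge2$, so that

$$\inf_{x>0}\,(x+bx^{1-j})=\gamma_jb^{1/j}\qquad(b>0). \tag{3}$$

**Theorem 1.** *Fix $m$ and $r=j+t>1$, and let $\kappa=\kappa_m(t)$. Suppose $\limsup_k\delta_k<1$ and $\log(1/\delta_k)=o(k)$. Put*

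$$\Lambda=\log\frac{k}{\delta_k},\qquad \Psi=\max_{1\le i<j}\lg_{j-i}\Big(\frac{\Lambda^i}{k^{i-1}}\Big),$$

*with $\Psi=0$ if $j=1$. Then, as $k\to\infty$,*

$$\varepsilon_k^\star(r,\delta_k)\sim\kappa k\Psi+\gamma_j(\kappa k)^{1/j}\Lambda. \tag{4}$$

*This is attained by i.i.d. additive noise with a spherically symmetric density depending on $k$ and $\delta_k$.*

For fixed $\delta$, formula (4) reduces to (1).

**Example 1.** For scalar queries and fixed $\delta\in(0,1)$, the first cases are as follows.

| $r$ | $(1,\frac32]$ | $(\frac32,2]$ | $(2,\frac52]$ | $(\frac52,3]$ |
|---|---|---|---|---|
| $\varepsilon_k^\star/k\sim$ | $\log k$ | $\frac12\log k$ | $\log\log k$ | $\frac12\log\log k$ |

**Example 2.** Let $\delta_k=\exp(-k^\beta)$ with $0<\beta<1$, and let $i=\lceil\beta/(1-\beta)\rceil$. Then (4) gives

$$\varepsilon_k^\star(r,\delta_k)=\begin{cases}\Theta(k\lg_{j-i}k),&i<j,\\ \Theta(k^{\beta+1/j}),&i\ge j.\end{cases}$$

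One logarithm is lost each time $\beta$ crosses one of $\frac12,\frac23,\frac34,\dots$, until the loss per query becomes polynomial.

**Remark 1.** Independence is essential. Toss one coin for all queries. With probability $1-\delta$ draw every noise vector uniformly from $B_{r-1}$, and otherwise from $B_r$. When all noise vectors lie in $B_{r-1}$, the privacy loss is at most $km\log\frac r{r-1}+\log\frac1\delta$. This dependent noise therefore has $\varepsilon=O(k)$ at fixed $\delta$.

### C. The Limits of Privacy Capacity

The same hierarchy appears inside the capacity formula of [2].

**Theorem 2.** *Fix $m$ and $r=j+t>1$ with $t<1$. If $m=1$, assume also $t\ne1/2$. Then*

$$\varepsilon^\star(\alpha,r^\alpha)\sim\kappa_m(t)\lg_j\alpha\qquad(\alpha\to\infty).$$

By comparison, Gaussian noise meeting the same constraint has rate $\Theta(\alpha)$ at best. The next two results locate the boundary of linear growth.

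**Theorem 3.** *Let $c$ be continuous, nondecreasing and unbounded, with $c(0)=0$, and let $C>0$. The following are equivalent:*

1. *$\varepsilon^\star(c,C)<\infty$;*
2. *$\mathrm{KL}^\star(c,C)<\infty$;*
3. *$\sup_{x\ge0}\,(\log^*c(x)-x)<\infty$.*

**Theorem 4.** *Fix $m$, $R>0$ and $\delta\in(0,1)$. The infimal peak error of an $(Rk,\delta)$-DP scheme is $\log^*k+O(1)$, where the constant depends on $m,R,\delta$.*

## III. Proof of the Main Theorem

The outermost unit shell of $B_r$ can carry mass only about $e^{-\Lambda}$. If a shell has mass $e^{-b}$, each sample from the next shell inward can leak about $b$ nats. Controlling both the typical and the rare totals of these leaks limits the inner shell to mass about $e^{-\log b-b/\theta}$, where $\theta\log(1/\delta)$ is the budget for rare totals. Both halves of the proof follow this recursion.

### A. Preliminary Results

**Lemma 1.** *If a scheme with peak error $r$ is $(\varepsilon,\delta)$-DP, then there are independent, spherically symmetric $Z_1,\dots,Z_k\in B_r$ such that*

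$$\mathbb P[(Z_\ell+a_\ell)_\ell\in A]\le e^\varepsilon\,\mathbb P[(Z_\ell)_\ell\in A]+\delta \tag{5}$$

*for all Borel $A$ and all $a_1,\dots,a_k\in B_1$.*

*Proof.* Independently for each $\ell$, draw a uniform orthogonal matrix $O_\ell$, an independent $X_\ell\sim\mathcal N(0,n^2I)$, and $Y_\ell\sim P^\ell_{X_\ell}$. The vector $Z_{\ell,n}=O_\ell^{\top}(Y_\ell-X_\ell)$ is spherically symmetric and lies in $B_r$. Define $Z'_{\ell,n}$ by the same formula, with $Y_\ell$ drawn from $P^\ell_{X_\ell+O_\ell a_\ell}$ instead.

Conditioning on the $(O_\ell,X_\ell)$ and using (2) gives

$$\mathbb Ef((Z'_{\ell,n})_\ell)\le e^\varepsilon\,\mathbb Ef((Z_{\ell,n})_\ell)+\delta$$

for every continuous $f$ with values in $[0,1]$. The total variation distance between $(O_\ell,X_\ell+O_\ell a_\ell)$ and $(O_\ell,X_\ell)$ tends to zero as $n\to\infty$. Hence so does the distance between $Z'_{\ell,n}$ and $Z_{\ell,n}+a_\ell$.

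Take a weakly convergent subsequence of $(Z_{\ell,n})_\ell$, which does not depend on the $a_\ell$. The limit satisfies (5) with indicators replaced by such functions $f$. Approximating indicators in $L^1$ of the sum of the two laws finishes the proof. □

A *test* for coordinate $\ell$ consists of a shift $a_\ell\in B_1$ and a Borel set $A_\ell$. Its probabilities are

$$p_\ell=\mathbb P[Z_\ell+a_\ell\in A_\ell],\qquad q_\ell=\mathbb P[Z_\ell\in A_\ell].$$

A *weight* for the test is a finite number $w_\ell\in[0,\log(1/q_\ell)]$.

**Lemma 2.** *Assume (5), and choose a test and a weight for each coordinate.*

*(a) For independent $\xi_\ell\sim\mathrm{Ber}(p_\ell)$,*

$$\mathbb P\Big[\sum_\ell w_\ell\xi_\ell>\varepsilon+2k\Big]\le\delta+e^{-k}.$$

*(b) If every $q_\ell=0$, then $\sum_\ell p_\ell\le\delta/(1-\delta)$. The same bound holds for $\sum_\ell\mathbb P[Z_\ell\in F]$ for any finite set $F$.*

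*Proof.* (a) The statistic $S=\sum_\ell w_\ell\mathbf 1\{Z_\ell\in A_\ell\}$ has $\mathbb Ee^S\le2^k$. Thus $\mathbb P[S>\varepsilon+2k]\le e^{-\varepsilon-k}$. Apply (5).

(b) Apply (5) to the event that some coordinate lies in its set $A_\ell$. This gives $e^{-\sum p_\ell}\ge\prod(1-p_\ell)\ge1-\delta$, which implies the bound. The $Z_\ell$ have only countably many atoms, so some $a\in B_1$ has $\mathbb P[Z_\ell\in F+a]=0$ for all $\ell$. The test $(a,F+a)$ gives the last claim. □

**Lemma 3.** *Fix $t\in(0,1]$ and $\eta\in(0,1)$, and let $F=\{0,-e_1/2\}$.*

*(a) There is a finite set $\mathcal U$ of unit vectors such that, with $G=\bigcup_{u\in\mathcal U}\{z:\langle z,u\rangle>t\}$, every spherically symmetric $Z$ satisfies*

$$\mathbb P[Z+e_1\in G]\ge\kappa_m(t)-\eta-\mathbb P[Z\in G]-\mathbb P[Z\in F].$$

*(b) There are $M\ge1$ and a spherically symmetric density $g$ supported on $B_t$, with $1/M\le g\le M$ there, such that*

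$$\mathbb P_{Z\sim g}[Z+a\notin B_t]\le\kappa_m(t)+\eta\qquad\text{for all }a\in B_1.$$

*Proof.* If $Z$ is uniform on the sphere of radius $\rho>0$, expanding $\|Z+e_1\|^2$ gives

$$\mathbb P[\|Z+e_1\|>t]=\mathbb P\Big[U_1<\frac{1-t^2+\rho^2}{2\rho}\Big]. \tag{6}$$

The infimum of this threshold over $0<\rho\le t$ is $\tau(t)$.

(a) There are three cases.

- If $t=1$, or if $m=1$ and $t>1/2$, then $\kappa_m(t)=1/2$. Take $\mathcal U=\{e_1\}$ and use $\mathbb P[\langle Z,e_1\rangle>0]=(1-\mathbb P[Z=0])/2$.
- If $m=1$ and $t\le1/2$, take $\mathcal U=\{\pm1\}$. Every $z\notin G\cup F$ has $z+1>t$.
- Otherwise $m\ge2$ and $t<1$. Then $U_1$ has no atoms and $\kappa_m$ is continuous. Choose $t'\in(t,1)$ with $\kappa_m(t')\ge\kappa_m(t)-\eta$, and a net $\mathcal U$ fine enough that $G^c\subset B_{t'}$. By (6) at $t'$, we have $\mathbb P[Z+e_1\in G]\ge\kappa_m(t')\,\mathbb P[0<\|Z\|\le t']$, which suffices.

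(b) By convexity of $B_t$, lengthening $a$ can only increase the escape probability of noise supported on $B_t$. By symmetry it is then enough to treat $a=e_1$. By (6) and right-continuity of the distribution function of $U_1$, the uniform law on a suitable thin shell inside $B_t$ escapes with probability at most $\kappa_m(t)+\eta/2$. Mix it with the uniform law on $B_t$, giving the latter weight $\eta/2$. □

### B. Proof of the Formula: Converse

Write $\delta=\delta_k$, and denote the right side of (4) by $Rk$. Then $R\to\infty$ and $\Lambda=o(k)$. Fix $\eta\in(0,1/16)$ and $\delta_0\in(\limsup\delta_k,1)$, and set $L=\log(\delta_0/\delta)$. For large $k$ we have $0<L\le\Lambda$. All estimates below are uniform over schemes.

Consider an $(\varepsilon,\delta)$-DP scheme with peak error $r$. We may assume $\varepsilon\le2Rk$, since otherwise there is nothing to prove. Take $Z_\ell$ from Lemma 1 and $\mathcal U,G,F$ from Lemma 3(a). Since $\delta+e^{-k}=(\delta_0+o(1))e^{-L}$, Lemma 2(a) shows that, for large $k$,

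$$\mathbb P\Big[\sum_\ell w_\ell\xi_\ell\ge x\Big]\ge(1-o(1))e^{-L}\quad\Longrightarrow\quad x\le\varepsilon+2k. \tag{7}$$

Unused coordinates always receive weight zero.

For a coordinate $\ell$ and a direction $u\in\mathcal U$, both suppressed in the notation, let

$$Q_i=\mathbb P[\langle Z_\ell,u\rangle>t+i-1],\qquad h_i=\min\{\log(1/Q_i),\Lambda\}.$$

The shift $u$ and the half-space $\{\langle z,u\rangle>t+i\}$ form a test with probabilities $(Q_i,Q_{i+1})$. The error constraint gives $Q_{j+1}=0$.

For $\vartheta\ge2$, call $\ell$ *$\vartheta$-regular* if

$$h_i\ge\frac{h_{i+1}}{\vartheta}+\log_+\frac{h_{i+1}}{R^2}-1\qquad\text{for all }u\in\mathcal U,\ 1\le i<j. \tag{8}$$

Regularity is preserved when $\vartheta$ increases. Let $n=\lceil\eta k\rceil$.

**Step 1: Irregular coordinates produce a rare large loss.** Let $2\le\vartheta\le3Rk/L$, and let $J$ be a set of $n$ coordinates that are not $\vartheta$-regular. We construct tests with

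$$\mathbb P\Big[\sum_{\ell\in J}w_\ell\xi_\ell\ge\vartheta L-\Lambda\Big]\ge(1-o(1))e^{-L}. \tag{9}$$

For each $\ell\in J$, pick $(u,i)$ violating (8), and use the corresponding half-space test with weight $w_\ell=h_{i+1}\le\Lambda$. The right side of (8) is less than $\Lambda$, so $h_i=\log(1/Q_i)$. That side is also positive, because it exceeds $h_i$. These two facts give

$$p_\ell\ge e^{-w_\ell/\vartheta}\min\{1,R^2/w_\ell\},\qquad w_\ell\ge\min\{\vartheta,R^2\}.$$

We may therefore couple $\xi_\ell\ge\zeta_\ell\zeta'_\ell$, where all the variables $\zeta_\ell\sim\mathrm{Ber}(\min\{1,R^2/w_\ell\})$ and $\zeta'_\ell\sim\mathrm{Ber}(e^{-w_\ell/\vartheta})$ are independent.

The sum $\sum_Jw_\ell\zeta_\ell$ has mean $\mu\ge\eta k\min\{\vartheta,R^2\}$ and variance at most $\Lambda\mu$. For large $k$ we have $\mu\ge2\vartheta L$, because $L=o(k)$ and $\vartheta L\le3Rk=o(R^2k)$. By Chebyshev's inequality, the sum is at least $\vartheta L$ except with probability at most $4\Lambda/(\eta k)=o(1)$.

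On that event, greedily select indices with $\zeta_\ell=1$ whose total weight lies in $[\vartheta L-\Lambda,\vartheta L]$. Given the $\zeta_\ell$, all selected $\zeta'_\ell$ equal one with probability at least $e^{-L}$. This proves (9).

**Step 2: Choosing $\theta$.** At $\vartheta=3Rk/L$, statements (7) and (9) would contradict $\varepsilon\le2Rk$. So fewer than $n$ coordinates are irregular at this value. Let $\theta\ge2$ be the least integer for which fewer than $n$ coordinates fail to be $\theta$-regular. Then

$$\theta\le3Rk/L+1. \tag{10}$$

There are a set $J$ with $|J|\le n$ and tests on it such that

$$\mathbb P\Big[\sum_{\ell\in J}w_\ell\xi_\ell\ge\theta L-2\Lambda\Big]\ge(1-o(1))e^{-L}. \tag{11}$$

If $\theta=2$, take $J=\emptyset$. Otherwise apply Step 1 with $\vartheta=\theta-1$.

**Step 3: Most coordinates have light tails.** Apply Lemma 2(b) to $F$ and, for each $u$, to the tests with probabilities $(Q_j,0)$. By Markov's inequality, all but $\eta k$ coordinates satisfy

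$$\mathbb P[Z_\ell\in F]+\sum_{u\in\mathcal U}Q_j=O(\delta/k)=O(e^{-\Lambda}). \tag{12}$$

Call $\ell$ *good* if it satisfies (12), is $\theta$-regular, and lies outside $J$. At least $(1-4\eta)k$ coordinates are good. We claim that, for good $\ell$ and all $u$,

$$h_1\ge H:=\Lambda\theta^{1-j}+\Psi-O(\log R). \tag{13}$$

By (12), $h_j\ge\Lambda-O(1)$, which settles the case $j=1$.

Let $j\ge2$. Dropping the logarithmic term in (8) and iterating gives

$$h_{j-i+1}\ge\Lambda\theta^{1-i}-O(1)\qquad(1\le i\le j). \tag{14}$$

Since $\log_+(x/R^2)\ge\lg_1x-\log(2R^2)$, condition (8) also gives

$$h_i\ge h_{i+1}/\theta+\lg_1h_{i+1}-O(\log R). \tag{15}$$

For $1\le i<j$, start from (14) and apply (15) without its linear term $j-i-1$ times. This yields $h_2\ge\lg_{j-i-1}(\Lambda\theta^{1-i})-O(\log R)$. Now apply (15) in full to $h_1$, bounding $h_2/\theta$ by (14):

$$h_1\ge\Lambda\theta^{1-j}+\max_{1\le i<j}\lg_{j-i}(\Lambda\theta^{1-i})-O(\log R).$$

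If $\Lambda\ge\sqrt k$, then $L\sim\Lambda$, and (10) gives $\theta\le4Rk/\Lambda$. The maximum is then at least $\Psi-O(\log R)$. If $\Lambda<\sqrt k$, the terms of $\Psi$ with $i\ge2$ are at most $1$. So $\Psi$ equals its $i=1$ term for large $k$, and that term appears in the maximum. This proves (13).

**Step 4: Adding the typical loss.** On each good coordinate, use the test $(e_1,G)$ with weight

$$w=\max\{0,\,H-\log(|\mathcal U|/\eta)\}.$$

If $w>0$, a union bound gives $q_\ell\le\eta e^{-w}$, so the weight is valid. In that case Lemma 3(a) and (12) give $p_\ell\ge\kappa-3\eta$. Hence the good coordinates contribute at least $(\kappa-8\eta)kw$ with probability $1-o(1)$. This also holds trivially if $w=0$.

This event is independent of the one in (11). By (7),

$$\varepsilon\ge\theta L+(\kappa-8\eta)k\big(\Lambda\theta^{1-j}+\Psi\big)-O(k\log R). \tag{16}$$

The error term is $o(Rk)$. We claim that (16) gives $\varepsilon\ge(1-O(\eta)-o(1))Rk$.

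- If $j=1$, this is immediate.
- If $j\ge2$ and $\Lambda<\sqrt k$, the second term of (4) is $O(k)$, so the $\Psi$ term suffices.
- If $j\ge2$ and $\Lambda\ge\sqrt k$, use $L\sim\Lambda$ and minimize over $\theta$ by (3).

Letting $\eta\downarrow0$ proves the converse. □

### C. Proof of the Formula: Achievability

For i.i.d. noise with density $\varphi$, define the privacy losses

$$W_\ell=\log\frac{\varphi(Z_\ell)}{\varphi(Z_\ell+a_\ell)}.$$

The scheme is $(\varepsilon,\delta)$-DP if $\mathbb P[\sum_\ell W_\ell>\varepsilon]\le\delta$ for all $a_1,\dots,a_k\in B_1$.

**The noise.** Fix $\eta\in(0,1)$, and take $g,M$ from Lemma 3(b). Let $S_i=B_{t+i}\setminus B_{t+i-1}$ and $V=\max\{1,\mathrm{vol}(B_r)\}$. Define

$$\theta=\max\{((j-1)\kappa k)^{1/j},\,k/\Lambda\},$$

$$b_j=\Lambda+\log(3V),\qquad b_i=\lg_1b_{i+1}+\frac{b_{i+1}}\theta\quad(1\le i<j),$$

and use the density

$$\varphi\ \propto\ g+\sum_{i=1}^je^{-b_i}\mathbf 1_{S_i}. \tag{17}$$

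Its support is $B_r$, and the right side integrates to at least one. Since $\theta$ and all the $b_i$ tend to infinity, we have $\log M\le b_1\le\dots\le b_j$ for large $k$.

**Its privacy loss.** Whenever $Z_\ell\notin S_j$,

$$W_\ell\le2\log M+b_1I_\ell+E_\ell,$$

where

$$I_\ell=\mathbf 1\{Z_\ell\in B_t,\ Z_\ell+a_\ell\notin B_t\},\qquad E_\ell=\sum_{i<j}b_{i+1}\mathbf 1\{Z_\ell\in S_i\}.$$

For large $k$, each of the following events has probability at most $\delta/3$.

1. *Some $Z_\ell$ lies in $S_j$.* The probability is at most $kVe^{-b_j}=\delta/3$.
2. *$\sum_\ell I_\ell>(\kappa+2\eta)k$.* By Lemma 3(b) and Hoeffding's inequality, the probability is at most $e^{-2\eta^2k}=o(\delta)$.
3. *$\sum_\ell E_\ell>Vk+\theta\log(3/\delta)$.* This follows from Markov's inequality, because $e^x-1\le xe^x$ and the recursion give
$$\mathbb Ee^{E_\ell/\theta}\le1+\sum_{i<j}\mathrm{vol}(S_i)\,e^{-b_i}\frac{b_{i+1}}\theta e^{b_{i+1}/\theta}\le1+\frac V\theta.$$

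Consequently,

$$\varepsilon_k^\star(r,\delta)\le(\kappa+2\eta)kb_1+\theta\Lambda+O(k). \tag{18}$$

If $j=1$, then $b_1=\Lambda+O(1)$ and $\theta\Lambda=k$, and letting $\eta\downarrow0$ finishes the proof.

**Solving the recursion for $j\ge2$.** Let $M_n=\max_{0\le i\le n}\lg_{n-i}(\Lambda/\theta^i)$. We have $\lg_1M_n\le M_{n+1}$ by definition, and $M_n/\theta\le M_{n+1}$ by concavity. Induction from $b_j\le2M_0$ gives $b_{j-n}\le2^{n+1}M_n$. Since $\theta\ge k/\Lambda$,

$$\lg_1b_2\le\lg_1M_{j-2}+O(1)\le\Psi+O(1).$$

Unrolling the linear part of the recursion gives

$$b_1=\lg_1b_2+\sum_{i=3}^j\frac{\lg_1b_i}{\theta^{i-2}}+\frac{b_j}{\theta^{j-1}}\le\Psi+\Lambda\theta^{1-j}+O(1),$$

because the middle sum is $O(k^{-1/j}\log k)$.

Let $\theta_0=((j-1)\kappa k)^{1/j}$, the minimizer in (3) for $b=\kappa k$. Then $\theta\ge\theta_0$ and $\theta\Lambda\le\theta_0\Lambda+k$, so

$$\kappa k\Lambda\theta^{1-j}+\theta\Lambda\le\gamma_j(\kappa k)^{1/j}\Lambda+k.$$

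Substitute these bounds into (18). The $O(k)$ terms are negligible because $\Psi\to\infty$. Letting $\eta\downarrow0$ completes the proof of Theorem 1. □

## IV. Proofs of the Capacity Limits

### A. Preliminary Results

We use three published facts.

- **(F1)** [2, Thms. 1 and 5] We have $\varepsilon^\star(\alpha,C)=\mathrm{KL}^\star(\alpha,C)$. The latter infimum is attained by additive noise with a spherically symmetric density.
- **(F2)** [2, Thm. 3] If $\limsup\delta_k<1$, then $\liminf\varepsilon_P^{\otimes k}(\delta_k)/k\ge\mathrm{KL}(P)$.
- **(F3)** [2, Thm. 4] If all privacy losses of $P$ between inputs at distance at most one have variance at most $v$, then $\varepsilon_P^{\otimes k}(\delta)\le k\,\mathrm{KL}(P)+\sqrt{kv/\delta}$.

If an event has probabilities $p$ and $q$ under two such inputs, data processing gives the standard bound

$$p\log(1/q)\le\mathrm{KL}(P)+1. \tag{19}$$

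**Lemma 4.** *Let $K\ge1$. Suppose probabilities $q_0,\dots,q_n$ satisfy $q_0\ge1/2$ and $q_i\log(1/q_{i+1})\le K$ for $i<n$. Then $1/q_n\le T_{n+\log^*(4K)}$.*

*Proof.* The numbers $z_i=2K/q_i$ satisfy $z_0\le4K$ and $z_{i+1}\le2Ke^{z_i/2}\le z_ie^{z_i/2}\le e^{z_i}$. □

**Tower noise.** Given $\rho>0$ and an integer $N\ge0$, let $d_1=6T_{N+1}$ and $d_{n+1}=e^{d_n/3}$. This sequence increases, and $d_n\ge6T_{N+n}$ by induction. Define

$$\varphi_{\rho,N}\ \propto\ \mathbf 1_{B_\rho}+\sum_{n\ge1}e^{-d_n}\mathbf 1_{B_{\rho+n}\setminus B_{\rho+n-1}}.$$

For $n\ge0$, let $\pi_n$ be the volume of $\{\rho+n-1<\|z\|\le\rho+n\}$ divided by that of $B_\rho$. The privacy loss $W$ satisfies $|W|\le d_{n+1}$ on this set, and vanishes when $\|z\|\le\rho-1$. Hence, uniformly over shifts in $B_1$,

$$\mathbb EW^2\le\pi_0d_1^2+\sum_{n\ge1}\pi_ne^{-d_n/3}<\infty. \tag{20}$$

For $\rho\ge1$ we have $\pi_n\le m(1+n)^{m-1}/\rho$. So this bound tends to zero as $\rho\to\infty$ with $N$ fixed.

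### B. Proof of Theorem 2

*Achievability.* Set $b_{j+1}=\alpha(r+1)$ and $b_i=\lg_1b_{i+1}$ for $i\le j$. Use (17) with the extra term $e^{-\alpha\|z\|}\mathbf 1\{\|z\|>r\}$.

As $\alpha\to\infty$, the quantity $\mathbb E(\|Z\|/r)^\alpha$ tends to zero. The core contributes at most $(t/r)^\alpha$, the shells have vanishing mass, and the tail contributes at most $\int_{\|z\|>r}e^{-\alpha\|z\|/2}dz$. So the noise is eventually feasible.

Now consider $\mathbb EW$. The core contributes at most $(\kappa_m(t)+\eta)b_1+2\log M$. Shell $i$ contributes at most $\mathrm{vol}(S_i)e^{-b_i}b_{i+1}\le \mathrm{vol}(S_i)$. The tail has exponentially small mass and $W\le\alpha$ there. By (F1),

$$\varepsilon^\star(\alpha,r^\alpha)\le(\kappa_m(t)+\eta)\lg_j\alpha+O(1).$$

*Converse.* Let $Z$ be optimal noise from (F1), with value $D=O(\lg_j\alpha)$. By the assumptions on $t$, some $t'\in(t,1)$ has $\kappa_m(t')\ge\kappa_m(t)-\eta$. Apply Lemma 3(a) at $t'$, and for $u\in\mathcal U$ put

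$$f_i=-\log\mathbb P[\langle Z,u\rangle>t'+i-1].$$

Markov's inequality gives $f_{j+1}\ge\alpha\log((j+t')/r)$. By (19),

$$f_i\ge\log_+\frac{f_{i+1}}{D+1}\ge\lg_1f_{i+1}-\log(2D+2).$$

Thus $f_1\ge(1-o(1))\lg_j\alpha$. By a union bound, the same estimate holds for $-\log\mathbb P[Z\in G]$. Since $Z$ has no atoms, Lemma 3(a) and (19) give

$$D+1\ge(\kappa_m(t)-2\eta-o(1))\lg_j\alpha.$$

Let $\eta\downarrow0$ in both bounds. □

### C. Proof of Theorem 3

*1 implies 2.* This is (F2).

*2 implies 3.* Take a feasible $P$ with $\mathrm{KL}(P)<\infty$, and $\rho$ with $c(\rho)\ge2C$. The probabilities $q_n=P_{ne_1}(B_\rho)$ satisfy $q_0\ge1/2$. By (19) and Lemma 4, $1/q_n\le T_{n+O(1)}$. For $n\ge\rho$, feasibility gives $c(n-\rho)\le C/q_n$. Since $c$ is monotone, $\log^*c(x)\le x+O(1)$.

*3 implies 1.* Choose $\rho\in(0,1]$ with $c(\rho)\le C/2$. For large $N$ we have $c(\rho+n)\le T_{N+n}\le d_n$ for all $n\ge1$. The cost of $\varphi_{\rho,N}$ is then at most $C/2+\sum_{n\ge1}\pi_nd_ne^{-d_n}$, which is below $C$ for large $N$. By (20) and (F3) with $\delta_k=1/k$, this noise achieves a finite rate. □

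### D. Proof of Theorem 4

*Converse.* Apply Lemma 1 to an $(Rk,\delta)$-DP scheme with peak error $r$, and let

$$q_i=\frac1k\sum_\ell\mathbb P[\langle Z_\ell,e_1\rangle\ge i].$$

Then $q_0\ge1/2$. Let $n$ be the first index with $kq_n<8/(1-\delta)$, so $n\le r+1$.

For $i<n$, let $S$ count the outputs whose first component is at least $i+1$. When every $Z_\ell$ is shifted by $e_1$, Chebyshev's inequality gives $S\ge kq_i/2$ with probability at least $(1+\delta)/2$. By (5), this forces $q_{i+1}>0$. Without the shift, $\mathbb E[q_{i+1}^{-S}]\le e^k$. Hence (5) gives

$$\frac{1-\delta}2\le e^{(R+1)k}\,q_{i+1}^{kq_i/2}.$$

So $q_i\log(1/q_{i+1})=O(1)$. Lemma 4 yields $T_{n+O(1)}\ge k(1-\delta)/8$, and therefore $r\ge\log^*k-O(1)$.

*Achievability.* Take $N=0$, and fix $\rho$ so that the bound in (20) is at most $R^2/4$. By Chebyshev's inequality, $\mathbb P[\sum_\ell W_\ell>Rk]\to0$ uniformly over shifts.

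Let $n=\log^*k$, so that $d_n\ge6k$. With probability $1-o(1)$, all $k$ noise vectors lie in $B_{\rho+n-1}$. Now condition each noise vector to lie in $B_{\rho+n}$. This changes the joint law by $o(1)$ in total variation and leaves the privacy losses on $B_{\rho+n-1}$ unchanged. For large $k$, the resulting scheme is $(Rk,\delta)$-DP and has peak error $\log^*k+\rho$. □

## V. Concluding Remarks

Privacy capacity remains finite for losses up to tower growth and no further. Under a fixed peak-error constraint, independent mechanisms follow the superlinear law (4). Allowing distinct or non-additive mechanisms does not improve even its leading constant.

The results are asymptotic and hold in fixed dimension. Iterated logarithms grow slowly, so the lower-order terms may dominate at practical values of $k$. We have not determined the leading constant when $\delta_k$ decays exponentially, or the high-moment asymptotics at the radii excluded from Theorem 2. It would also be interesting to know whether a reduction explains why one unit of error behaves like one round of communication in [9], [10].

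## References

[1] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

[2] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Differential-privacy capacity," in *IEEE ISIT*, 2024.

[3] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," in *IEEE ISIT*, 2022.

[4] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar, "Optimal multidimensional differentially private mechanisms in the large-composition regime," in *IEEE ISIT*, 2023.

[5] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," in *AISTATS*, 2020.

[6] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," in *COLT*, 2022, arXiv:2012.03817.

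[7] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *Journal of Privacy and Confidentiality*, 2016, arXiv:1501.06095.

[8] B. Ghazi, R. Kumar, and P. Manurangsi, "On avoiding the union bound when answering multiple differentially private queries," in *COLT*, 2021, arXiv:2012.09116.

[9] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *IEEE FOCS*, 2013.

[10] D. Huang, S. Pettie, Y. Zhang, and Z. Zhang, "The communication complexity of set intersection and multiple equality testing," in *ACM-SIAM SODA*, 2020, arXiv:1908.11825.

[11] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Transactions on Information Theory*, vol. 62, no. 2, 2016.
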